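# Market Equilibrium via Greedy Price Increases: How Long Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the basic primal-dual algorithm of Devanur, Papadimitriou, Saberi and Vazirani for linear Fisher markets, the one without balanced flows, is not polynomial. This answers a question they left open. With utilities written in binary, the number of phases can be exponential in the number of buyers, even when all buyers have the same money. For integral data, with utilities and total money polynomial in the number $n$ of goods, the worst case lies between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$. If the budgets are perturbed independently and uniformly by an inverse polynomial fraction of the total money, the expected number of phases is polynomial for all utilities.

## 1 Introduction

We settle whether the simplest price-raising algorithm for Fisher's linear market runs in polynomial time. In this market, buyers with fixed amounts of money and linear utilities compete for divisible goods, and one seeks prices at which demand equals supply. The algorithm starts from low prices and raises, at a common rate, every price that can be raised without leaving goods unsold.

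Devanur, Papadimitriou, Saberi and Vazirani [6] introduced this process as their *basic algorithm*. They could bound its running time only by an exponential. To obtain a polynomial algorithm, they raised only the prices of goods wanted by buyers with a large surplus, measured by a balanced flow. They then asked whether the basic algorithm is already polynomial and, if not, for a family of instances showing this.

The question concerns more than one algorithm. We show that the basic algorithm traces the equilibria of the market as a system of price ceilings is lifted. Up to polynomial factors, its running time counts how often the pattern of trade changes along the way.

### 1.1 Prior algorithmic results

Let there be $n$ goods and $n'$ buyers, with integral data, total money $M$ and largest utility $U$. The bound in [6] for the basic algorithm is $Mn^2U^{2n}$ phases, each costing polynomially many max-flow computations. We know of no earlier subexponential upper bound, even for small $M$ and $U$, and of no superpolynomial lower bound.

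Later work changed the algorithm. Orlin [14] and Végh [17] obtained strongly polynomial algorithms by scaling. Duan and Mehlhorn [9] and Garg and Végh [11] carried balanced flows over to exchange markets. The result closest to our question is due to Vazirani [16], who showed that one phase of the balanced flow algorithm may remove only an exponentially small fraction of the total surplus. That example rules out one method of analysis, but it does not give a long run. Chaudhury and Mehlhorn [4] give polynomial lower bounds for a balanced flow algorithm in exchange markets.

### 1.2 Contributions of this work

We prove the following about the number of phases.

- For integral data of unrestricted size, the worst case is $2^{\Theta(n+n')}$. If every buyer has one unit of money, it can still be $2^{\Omega(n')}$, with $O(n'^2)$ goods (Theorems 7 and 17).
- For integral data it is at most $(nMU)^{O(\log n)}$ (Theorem 10). This lowers the exponent of $U$ in [6] from $2n$ to $O(\log n)$.
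- It can be $n^{\Omega(\log n/\log\log n)}$ with $O(n)$ buyers, unit budgets and integral utilities at most $n$ (Theorem 22). So the algorithm is not even pseudo-polynomial.
- It is polynomial when the utilities take a bounded number of values (Theorem 7).
- It is polynomial in expectation, for all utilities, when the budgets are perturbed independently and uniformly by an inverse polynomial fraction of the total money (Theorem 26).

The quasi-polynomial upper bound comes from the following observation. A group of goods absorbs money as its prices rise. Most of the time it must therefore share a buyer with some other good, and this ties their prices together for a while. Cutting time into polynomially many intervals halves the number of groups that move independently.

The lower bound for small numbers has to defeat this effect. It replays one market many times, and before each replay it compensates every group for the money that the group has absorbed.

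### 1.3 Related developments

Several ideas below come from network optimization. Our first exponential family embeds a network of the kind Zadeh [18] used against the successive shortest path algorithm, in the form given by Disser and Skutella [7]. Our embedding of it needs exponentially unequal budgets, and the other two families use different networks.

The upper bound combines abundant edges, as in [14], with Borůvka's halving argument [1]. Its shape recalls the $n^{\Theta(\log n)}$ bounds of Gusfield [12] and Carstensen [3] for parametric shortest paths. The perturbation result is a smoothed analysis in the sense of Spielman and Teng [15]. Its method of counting over a fine grid follows Brunsch et al. [2].

## 2 Fisher's linear case and the basic algorithm

There is a set $A$ of $n\ge2$ goods, one unit of each, and a set $B$ of $n'$ buyers. Buyer $i$ has money $e_i$ and gets utility $u_{ij}$ per unit of good $j$. Except in Section 8, the $e_i$ are positive integers and the $u_{ij}$ are nonnegative integers. Every buyer values some good, and every good is valued by some buyer. Put $M=\sum_i e_i$, $U=\max u_{ij}$ and $\Delta=nU^n$. We write $p(S)$ and $e(T)$ for sums over sets.

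At prices $p$, the pair $(i,j)$ is an *equality edge* if $j$ maximizes $u_{ij}/p_j$. These edges form the *equality subgraph*. Let $\Gamma_p(S)$, or $\Gamma(S)$, be the set of buyers with an equality edge into $S\subseteq A$.

**Invariant:** $p(S)\le e(\Gamma_p(S))$ for all $S\subseteq A$.

Equivalently, all goods can be sold along equality edges with no buyer overspending [6]. A set $S$ is *tight* if equality holds. In every such sale, the buyers adjacent to a tight set spend all their money on it.

The basic algorithm starts from the prices
$$p^0_j=\frac1n\max_i\frac{u_{ij}}{\max_k u_{ik}},$$
which lie in $[1/(nU),1/n]$. It divides the goods and buyers into an *active* side $(H,H')$ and a *frozen* side $(F,F')$. Each side carries the equality edges between its own vertices. Initially everything is active. The prices in $H$ are multiplied by a common growing factor, with pauses for two events.

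- **Event 1:** Some nonempty $S\subseteq H$ has $p(S)=e(\Gamma(S)\cap H')$. The largest such set is frozen, together with its neighbors in $H'$.
- **Event 2:** There is an equality edge from a buyer in $H'$ to a good $j\in F$. The component of $j$ in the frozen side becomes active.

Simultaneous events may be processed in any order. Each Event 1 ends a *phase*. The algorithm stops when $H$ is empty, and the prices then clear the market.

We use two facts from [6]. First, the goods of each side can always be sold to the buyers of that side, and $p(F)=e(F')$. In particular the Invariant holds. Second, when no event is pending, $\Gamma(F)=F'$, so $F$ is tight.

**Remark 1** *The pseudocode in [6] deletes the edges from $F'$ to $H$ at the moment of freezing. This differs from our description only if several events occur at the same prices. Our lower bounds use just the two facts above, so they hold for either version.*

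Let the *clock* $\tau\ge1$ be the product of all factors applied so far, and let $p(\tau)$ be the prices at that time. Each $p_j(\tau)$ is continuous and nondecreasing, and $p_j(\tau)/\tau$ is nonincreasing.

## 3 The algorithm follows a convex program

We first describe $p(\tau)$ without reference to the history of the run. The following notion is related to equilibrium under price rigidities [8]. Comparable descriptions are known for steepest descent in discrete convex analysis [13].

**Definition 2** *A* ceiling equilibrium *at $\tau$ consists of positive prices $p\le\tau p^0$ and spending $f_{ij}\ge0$ on equality edges, such that*

1. *every buyer spends all her money;*
2. *the* excess *$\sum_i f_{ij}-p_j$ of each good is nonnegative, and it is zero if $p_j<\tau p^0_j$.*

**Lemma 3** *Let $p,q$ be positive price vectors with $q_j/p_j<q_k/p_k$ for all $j\in S$, $k\notin S$. At prices $q$, the buyers of $\Gamma_p(S)$ have equality edges only into $S$.*

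**Proof:** Let $(i,j)$ be an equality edge at $p$ with $j\in S$, and let $k\notin S$. Then $u_{ij}/p_j\ge u_{ik}/p_k$ and $u_{ij}>0$. Hence $u_{ij}/q_j>u_{ik}/q_k$. ∎

**Lemma 4** *A ceiling equilibrium exists for every $\tau$. Its price vector is the componentwise largest vector $q\le\tau p^0$ satisfying the Invariant.*

**Proof:** Consider the dual of the Eisenberg-Gale program [10, 5], in the variables $y_j=\log p_j$:
$$\Psi_e(y)=\sum_j \exp(y_j)+\sum_i e_i\max_{j:\,u_{ij}>0}(\log u_{ij}-y_j).$$
Minimize it subject to $y_j\le\log(\tau p_j^0)$. The minimum is attained, because every good is valued by somebody. The KKT conditions are exactly Definition 2, with the excesses as multipliers.

The prices $p$ of a ceiling equilibrium satisfy the Invariant. Suppose that $q\le\tau p^0$ also does, and that $\max_j q_j/p_j>1$. Let $S$ be the set of maximizers. At $p$, these goods are below their ceilings, so they have no excess. By Lemma 3, the buyers of $\Gamma_q(S)$ spend only on $S$ at prices $p$. Therefore $e(\Gamma_q(S))\le p(S)<q(S)$, a contradiction. ∎

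**Theorem 5** *Throughout the run, $p(\tau)$ is the price vector of the ceiling equilibrium at $\tau$.*

**Proof:** Fix a time $T$, and let $q$ be the ceiling equilibrium prices at $T$. Lemma 4 gives $p(T)\le q$. Suppose $p(T)\ne q$, and put
$$\rho(\tau)=\frac{\tau}{T}\max_j\frac{q_j}{p_j(\tau)}.$$
Then $\rho(1)\le1<\rho(T)$. Between events, the terms of active goods are constant. So there is a time $\tau$, strictly between events, at which $\rho(\tau)>1$ and the set $S$ of maximizers lies in $F$.

By Lemma 3, the buyers of $\Gamma_q(S)$ have equality edges only into $S$ at prices $p=p(\tau)$. Since $F$ is tight, they spend all their money there. Thus $e(\Gamma_q(S))\le p(S)<q(S)$, contradicting the Invariant for $q$. ∎

## 4 Counting phases

A *rest* of good $j$ is a maximal interval of the run, of positive length on the clock, on which $p_j$ is constant. A *bend* is an endpoint of a rest, or the first or last time of the run. The bounds in this section apply to every finite initial part of a run, so they also prove termination. Only part (d) below needs integral data.

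**Lemma 6**

*(a) At most $n$ phases end at any one value of $\tau$.*

*(b) Events occur only at bends. Strictly between consecutive bends, the equality subgraph is constant and has no edge between the two sides.*

*(c) Strictly between bends, every active component contains a good at its ceiling.*

*(d) Strictly between bends, every frozen price is a rational number with denominator at most $\Delta$.*

**Proof:** (a) At the end of a phase, every nonempty $X\subseteq H$ has $p(X)<e(\Gamma(X)\cap H')$. Suppose the next phase ends at the same prices. It begins with Event 2 for some edge $(i,j)$, and in all it activates some goods $C$ and buyers $C'$. For $X\subseteq H$ and $Y\subseteq C$, the active neighbors of $X\cup Y$ then have money at least
$$e(\Gamma(X\cup Y)\cap H')+p(Y),$$
because $C$ can be sold to $C'$. This exceeds $p(X\cup Y)$ if $X\neq\emptyset$ or $j\in Y$. So no good of $H\cup\{j\}$ is frozen, and the phase ends with a strictly larger active set.

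(b) Suppose $\tau$ is not a bend. The same set $F$ is frozen just before and just after $\tau$. Buyers can only join $\Gamma(F)$ as the other prices rise, and $e(\Gamma(F))=p(F)$ on both sides of $\tau$. Hence $\Gamma(F)$ is constant near $\tau$, and its buyers strictly prefer $F$. The equality subgraph is therefore constant near $\tau$, with no edge between the sides. This excludes Event 2. If Event 1 occurred, the Invariant would fail just after $\tau$.

(c) By Theorem 5, a component with no good at its ceiling has total price equal to its total money. Its prices cannot be rising.

(d) This is the argument of [6, Lemma 8]. In a frozen component, the prices sum to an integer. A spanning tree shows that they are proportional to positive integers at most $U^n$. ∎

Consequently, a run with $\varrho$ rests in all has at most $2n(\varrho+1)$ phases.

**Theorem 7** *The number of phases is $O(n^2\,2^{n+n'})$. If the positive utilities take at most $r$ distinct values, it is $O(n^2(2n+1)^r)$.*

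**Proof:** During each rest of $j$ we see a pair $(F,F')$ with $j\in F$ and $p(F)=e(F')$. The price of $j$ is higher in every later rest, so this pair cannot recur there. This gives the first bound.

While $p_j$ rises, Lemma 6(c) gives a path of equality edges from $j$ to a good at its ceiling. Thus $np_j/\tau$ is a product of at most $n$ quotients of utilities. There are at most $(2n+1)^r$ such products, and each rest strictly decreases $p_j/\tau$. ∎

## 5 Establishing quasi-polynomial running time

The next lemma says that substantial spending holds two prices together until they have themselves risen by a definite amount. It does not matter how far other prices move in the meantime.

**Lemma 8** *Let $\tau<\tau'$, put $\rho_j=p_j(\tau')/p_j(\tau)$, and fix a ceiling equilibrium at $\tau$.*

*(a) If a buyer spends at least $\varepsilon>0$ on each of $j$ and $k$, and $\rho_j\ne\rho_k$, then $\min(\rho_j,\rho_k)\ge1+\varepsilon/M$.*

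*(b) If $j$ has excess at least $\varepsilon$ and $\rho_j\neq\tau'/\tau$, then $\rho_j\ge1+\varepsilon/M$.*

**Proof:** In (a), assume $\rho_j<\rho_k$. Then $\rho_j<\tau'/\tau$ in both cases. Let $p=p(\tau)$ and $S=\{l:\rho_l\le\rho_j\}$.

At $\tau'$, the goods of $S$ are below their ceilings. By Lemma 3, the buyers of $\Gamma_p(S)$ then spend only on $S$. Hence $e(\Gamma_p(S))\le\rho_j\,p(S)$.

At $\tau$, the same buyers pay for $S$ and spend at least $\varepsilon$ more, either on $k$ or as excess. Hence $e(\Gamma_p(S))\ge p(S)+\varepsilon$. The lemma follows from $p(S)\le M$. ∎

Introduce two dummy goods, with prices $1$ and $\tau$. Two goods are *tied* on an interval $I$ if the ratio of their prices is constant on $I$. This is an equivalence relation. A class is *free* if it contains no dummy. If $I$ has no free class, there is no bend in its interior.

**Lemma 9** *Let $C$ be a free class on $I$. Then $I$ can be cut into at most $Q=O(n^3M^3U\log\Delta)$ intervals, on each of which $C$ is tied to a good outside $C$, possibly a dummy.*

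**Proof:** The total price $z=p(C)$ is nondecreasing and lies in $[1/(nU),M]$. Cut $I$ at the first and last times that $z$ takes each value $m$ or $m\pm\Delta^{-n}$, for integers $m$. This gives $O(M)$ pieces.

On a piece where $z$ is constant, $C$ is tied to the first dummy.

The goods of $C$ rest together. When they do, $z$ has denominator at most $\Delta^n$, by Lemma 6(d). So $C$ cannot rest while the distance from $z$ to the nearest integer lies strictly between $0$ and $\Delta^{-n}$. On such pieces, $C$ is tied to the second dummy.

On each remaining piece, the distance $\delta$ from $z$ to the nearest integer is at least $\Delta^{-n}$. Fix a time in the piece. Let $f_i$ be the amount buyer $i$ spends on $C$, and let $x$ be the total excess of $C$. Then $z=\sum_i f_i-x$. Since the budgets are integers,
$$\delta\le x+\sum_i\min(f_i,\,e_i-f_i).$$
There are at most $2M$ terms on the right. Put $\varepsilon=\delta/(2nM)$. Then either a good of $C$ has excess at least $\varepsilon$, or some buyer spends at least $\varepsilon$ both on a good in $C$ and on a good outside it.

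By Lemma 8, $C$ remains tied to the second dummy or to that outside good until $z$ has grown by a factor $1+\varepsilon/M$, or the piece ends. Cut there and repeat.

Each full step increases $z$ by at least $\delta/Y$, where $Y=2n^2M^2U$. In the lower half of a unit interval, a step multiplies the distance to the integer below by at least $1+1/Y$. In the upper half, it multiplies the distance to the integer above by at most $1-1/Y$. So each piece takes $O(Yn\log\Delta)$ steps. ∎

**Theorem 10** *For integral data, the basic algorithm executes at most $(nMU)^{O(\log n)}$ phases.*

**Proof:** Apply Lemma 9 to every free class of an interval, and superimpose the cuts. This gives at most $nQ$ subintervals. On each of them, every free class contains at least two of the old free classes.

Start with the whole run and repeat. After $\lfloor\log_2n\rfloor+1$ rounds no free class remains. Hence there are at most $1+(nQ)^{1+\log_2 n}$ bends. Lemma 6 completes the proof. ∎

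## 6 Markets with exponentially many phases

We build the markets from flow networks with growing demands. A *network* has a root $r$ with no incoming arcs, and a set $V$ of other nodes. Node $v\in V$ has a *weight* $w_v\ge1$ and a *base demand* $b_v$, which may be negative. Arc $a$ has a *threshold* $c_a$ and a capacity $\kappa_a>0$, which may be infinite. All finite data are integers. Let $\nu$ be the number of nodes plus the number of arcs.

**Definition 11** *A* state *consists of an integer $\lambda$, integral node* lags *$\pi$ with $\pi_r=0$, and an integral flow $\varphi$, such that*

1. *the net inflow at each $v\in V$ equals its* demand *$b_v+\lambda w_v$;*
2. *the arcs $a=(u,v)$ with $\pi_v-\pi_u=c_a$ form a spanning tree, ignoring directions, and $0<\varphi_a<\kappa_a$ on these arcs;*
3. *$\varphi_a=0$ if $\pi_v-\pi_u<c_a$, and $\varphi_a=\kappa_a$ if $\pi_v-\pi_u>c_a$.*

We say that a network *has $T$ states of height $R$* if it has $T$ states with distinct lag vectors, and all finite numbers in the network and in these states have absolute value at most $R$. In the markets, a lag will measure how far a price has fallen behind the clock.

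**Lemma 12** *Fix a state.*

*(a) If real thresholds $\tilde c$ are within $1/(4\nu)$ of $c$, there are real lags $\tilde\pi$, within $1/4$ of $\pi$ and zero at $r$, for which each $\tilde\pi_v-\tilde\pi_u-\tilde c_a$ has the same sign as $\pi_v-\pi_u-c_a$.*

*(b) If each demand and finite capacity changes by at most $1/(4\nu)$, there is a real flow $\tilde\varphi$ for the new data, within $1/4$ of $\varphi$, with the same empty arcs and the same saturated arcs.*

**Proof:** For (a), solve the equations on the tree arcs. Each lag moves by at most $1/4$. For (b), keep the other arcs empty or saturated, and solve for the tree flows. Each moves by at most $1/4$. By integrality, every strict inequality had a margin of at least $1$, so it is preserved. ∎

**Lemma 13** *Suppose there are $T$ distinct vectors $q$ such that, for each of them, $\tau q$ is the ceiling equilibrium price vector on some open interval of values $\tau>1$. Then the algorithm executes at least $T$ phases.*

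**Proof:** The ceiling equilibrium prices are constant after the run ends, so these intervals lie within the run. On each of them, Theorem 5 shows that nothing is frozen. The vector $p(\tau)/\tau$ changes only while something is frozen. So Event 1 occurs between any two of the intervals, and again after the last. ∎

**Lemma 14** *Suppose a network with finite capacities has $T$ states of height $R$, and let $\bar w=\max_v w_v$. Then there is a market requiring at least $T$ phases, with $\nu$ goods and integral utilities at most $(\nu R)^{O(1)}$. It has one buyer with money $w_v$ for each $v\in V$, and one with money $3\bar w$.*

**Proof:** Let $\eta=(\nu R)^{-C}$ for a large integer constant $C$. In this proof, $O^*$ hides fixed polynomials in $\nu R$.

Each node $v$ has a buyer and a good $g_v$ that only she values. Her utility for it is
$$P_v=w_v+\eta\Big(b_v-\sum_{a\text{ into }v}\kappa_a\Big)\quad(v\in V),\qquad P_r=2\bar w.$$
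Each arc $a=(u,v)$ has a good $g_a$. Buyer $u$ has utility $\eta\kappa_a$ for it, and buyer $v$ has utility $\eta\kappa_a(1+\eta^2c_a)$. Multiplying all utilities by $\eta^{-3}$ makes them integers.

Fix a state. Put $\tilde c_a=\eta^{-2}\log(1+\eta^2c_a)$, take $\tilde\pi$ from Lemma 12, and let $\theta_v=\exp(-\eta^2\tilde\pi_v)$. For any $\mu$ with $|\mu-1-\eta\lambda|<\eta^2$, set
$$p(g_v)=\mu\theta_vP_v,\qquad p(g_a)=\mu\eta\kappa_a\max\{\theta_u,\,(1+\eta^2c_a)\theta_v\}.$$
Every buyer $v$ has an equality edge to $g_v$. The tail of $a$ has one to $g_a$ exactly when $\tilde\pi_v-\tilde\pi_u\ge\tilde c_a$. The head has one exactly when $\tilde\pi_v-\tilde\pi_u\le\tilde c_a$.

Define new capacities and demands by
$$\tilde\kappa_a=\frac{p(g_a)}{\eta}=\kappa_a+O^*(\eta),\qquad \tilde d_v=\frac{p(g_v)-w_v}{\eta}+\sum_{a\text{ into }v}\tilde\kappa_a=b_v+\lambda w_v+O^*(\eta),$$
and take $\tilde\varphi$ from Lemma 12. The tail of $a$ spends $\eta\tilde\varphi_a$ on $g_a$, and the head pays the rest of its price. This uses only equality edges. Flow conservation says that each $v\in V$ has exactly $p(g_v)$ left, which she spends on $g_v$. The root has $3\bar w-O^*(\eta)>p(g_r)$ left, which she spends on $g_r$.

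Take $\tau=n\,p(g_r)=2\bar wn\mu$. Each $g_v$ is the good its buyer values most, so $p^0(g_v)=1/n$. Thus $g_r$ is at its ceiling, and the other node goods are below theirs. The ceiling of $g_a$, for $a=(u,v)$, is at least $2\bar w\mu\eta\kappa_a(1+\eta^2c_a)/P_v$, which exceeds $p(g_a)$.

We have a ceiling equilibrium whose prices are proportional to $\tau$ as $\mu$ varies. Different states give different $\tilde\pi$, so Lemma 13 applies. ∎

The first network is the one from [18, 7].

**Lemma 15** *For every $k\ge0$, some network with finite capacities, $2k+2$ nodes and $4k+1$ arcs has $2^k$ states of height $2^{O(k)}$.*

**Proof:** We first build a graph with root $s$ and sink $t$, and $2^k$ triples $(\lambda,\pi,\varphi)$ satisfying conditions 2 and 3. Each $\varphi$ will be an $s$–$t$ flow of value $\lambda\in(0,2^{k+1})$. The lags $\pi_t$ will be distinct and lie in $[0,2^{k+1}-2]$. For $k=0$, take one arc with threshold $0$, capacity $2$ and flow $1$.

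For the inductive step, call the old terminals $s',t'$ and put $\kappa=2^{k+1}$. Add arcs $(s,s')$ and $(t',t)$ with threshold $0$. Add arcs $(s,t')$ and $(s',t)$ with threshold $\kappa-1$. All four have capacity $\kappa$. An old triple with $\pi_{t'}=d$ extends in two ways, both keeping the old flow.

- Send $\lambda$ on $(s,s')$ and $(t',t)$. Keep the old lags, and put $\pi_t=d$.
- Saturate those two arcs, and send $\kappa-\lambda$ on the other two. Add $\kappa-1-d>0$ to the old lags, and put $\pi_t=2\kappa-2-d$.

The flow values are $\lambda$ and $2\kappa-\lambda$. In both cases, the two unsaturated arcs carrying flow attach $s$ and $t$ to the old tree, and the other two satisfy condition 3.

Finally, multiply all capacities and flows by $N=\nu2^{k+1}$. Give $t$ weight $N$, give the other nodes weight $1$, and put $b=0$. Route the additional demands along the tree. This changes each flow by less than $N$, so condition 2 survives. ∎

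For equal budgets, every node must have the same weight. We use a binary counter in which every node is supplied separately for every higher bit.

**Lemma 16** *For every $k\ge1$, some network with finite capacities, $|V|=k$, unit weights and $O(k^2)$ arcs has $2^k$ states of height $(2k)^{O(k)}$.*

**Proof:** The nodes are $0,\dots,k-1$, the root is $k$, and $b=0$. Put $\Lambda_\beta=(2k)^{\beta+1}$. For each $\beta=0,\dots,k-1$, introduce the following arcs, all of capacity $\Lambda_\beta$:

- two parallel arcs from $\beta+1$ to $\beta$, with thresholds $0$ and $2^{\beta+1}$;
- for each $l<\beta$, a long arc from $\beta+1$ to $l$, with threshold $2^{\beta+1}-1$.

For $t\in\{0,1\}^k$, set
$$\lambda=1+\sum_\beta t_\beta\Lambda_\beta,\qquad \pi_l=\sum_{\beta\ge l}t_\beta2^{\beta+1},\qquad h_l=1+\sum_{\beta<l}t_\beta\Lambda_\beta.$$
Send $t_\beta\Lambda_\beta$ on each long arc out of $\beta+1$, and on the parallel arc with threshold $0$. Send a further $(\beta+1)h_\beta$ on the parallel arc with threshold $t_\beta2^{\beta+1}$.

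Since $0<(\beta+1)h_\beta<\Lambda_\beta$, the arcs carrying these further amounts form the required tree. The lag difference on a long arc is at least $2^{\beta+1}$ if $t_\beta=1$, and at most $2^{\beta+1}-2$ otherwise. So condition 3 holds. The outflow of node $l$ is $lh_l$, and its net inflow is
$$\sum_{\beta\ge l}t_\beta\Lambda_\beta+(l+1)h_l-lh_l=\lambda.\qquad∎$$

**Theorem 17** *For every $k\ge2$, the basic algorithm executes at least $2^k$ phases on each of the following:*

*(a) a market with $2k+2$ buyers, $6k+3$ goods, and integral data of $O(k)$ bits each;*

*(b) a market with $k+3$ buyers having one unit of money each, $O(k^2)$ goods, and integral utilities of $O(k\log k)$ bits each.*

**Proof:** Apply Lemma 14 to Lemmas 15 and 16. In (b), split the root buyer into three identical buyers. This changes neither $p^0$ nor the ceiling equilibrium prices. ∎

**Remark 18** *In Lemma 14, only the root buyer pays an excess. If her money is reduced by that amount, the prices clear the market exactly. So the equality subgraph of the ordinary equilibrium can take $2^k$ different forms as a single budget varies.*

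## 7 Doing without large numbers

The goods $g_a$ in Section 6 have exponentially small prices. Small utilities cannot produce these, because every price is at least $1/(nU)$. We therefore need networks without capacities, and their total weight must be polynomial.

### 7.1 Replaying a network

We replay all states of a network in each of $K$ windows of values of $\lambda$. From one window to the next, the demand of every old node grows. To cancel this growth, the node supplies a changing selection of *satellites*. The selection is made by *controllers*, whose lags are set by *stairs*.

**Lemma 19** *Suppose a network with infinite capacities and total weight $W$ has $T$ states of height $R\ge1$. Let $k\ge1$, $K=2^k$ and*
$$\gamma=k+1,\qquad \omega=12\gamma W+16(|V|+K)K^2.$$
*Then some network with infinite capacities has $KT$ states of height $O(\omega K^2R)$. It has $(2k+1)(|V|+K+1)$ nonroot nodes and total weight at most $\gamma W+2k|V|+(2k+1)(\omega+K)$. It adds at most two arcs per new node.*

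**Proof:** Take $R$ integral and let $D=16R$. A window is an integer $t\in\{0,\dots,K-1\}$, with bits $t_0,\dots,t_{k-1}$. Its center is $\Lambda(t)=D\sum_\beta t_\beta4^\beta$.

*Old nodes.* Keep the old arcs and add a new root. Give $v\in V$ weight $\gamma w_v-k\ge1$ and base demand
$$\gamma b_v-kD-\gamma w_vD\sum_\beta4^\beta.$$

*Controllers.* These are the old root and new nodes $z_{\beta\xi}$, for $0\le\beta<k$ and $\xi\in\{0,1\}$. Each has weight $\omega$. The target lag of the old root in window $t$ is $\ell_z(t)=5Rt$. For $z=z_{\beta\xi}$, it is $5Rt+2R$ if $t_\beta=\xi$, and $5Rt-2R$ otherwise. Every $\ell_z$ is strictly increasing.

*Satellites.* For each $v\in V$, $\beta$ and $\xi$, add a node $(v,\beta,\xi)$ with weight $1$ and base demand $D+(1-\xi)\gamma w_vD4^\beta$. It has incoming arcs from $v$ and from $z_{\beta\xi}$, both with threshold $0$.

*Stairs.* Define the nominal load $L_z(t)$ of a controller to be $\omega\Lambda(t)$, with one addition: if $z=z_{\beta\xi}$ and $t_\beta\ne\xi$, add the base demands of all satellites $(v,\beta,\xi)$. We claim that
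$$L_z(t+1)-L_z(t)\ge\omega D/2.\tag{1}$$
Let $\beta^*$ be the highest bit that changes from $t$ to $t+1$. Then $\omega\Lambda$ grows by at least $\frac23\omega D4^{\beta^*}$. The additional term changes only if $\beta\le\beta^*$, and then by at most $2\gamma WD4^{\beta^*}\le\frac16\omega D4^{\beta^*}$. This proves (1).

Put $m_z(t)=L_z(t)+\omega D/4$ and $m_z(-1)=L_z(0)-\omega D/4$. Give $z$ base demand $-m_z(K-1)$. For each $t$, add a stair $(z,t)$ with weight $1$ and base demand $m_z(t)-m_z(t-1)$. It has an arc from $z$ with threshold $0$, and an arc from the new root with threshold $\ell_z(t)$.

*The states.* Fix a window $t$ and an old state $(\lambda',\pi',\varphi')$, and put $\lambda=\Lambda(t)+\lambda'$. All satellites and stairs have positive demand, since $\lambda\ge-R$.

Give old nodes the lags $\pi'_v+5Rt$, and give controllers their target lags. Give each satellite and stair the minimum of $\pi_u+c_a$ over its two incoming arcs. Send $\gamma\varphi'$ on the old arcs. Supply each satellite and stair through the arcs attaining its minimum. Explicitly:

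- Satellite $(v,\beta,\xi)$ is supplied by $v$ if $\xi=t_\beta$, and by $z_{\beta\xi}$ otherwise. The minimum is unique because $|\pi'_v|\le R$.
- Stair $(z,t')$ is supplied by the root if $t'<t$, and by $z$ if $t'>t$.
- Stair $(z,t)$ is supplied by both. It takes from $z$ the amount that balances $z$, and takes the remainder from the root.

The demands of $v$ and of the $k$ satellites it supplies add up to
$$\gamma b_v+\gamma w_v(\lambda-\Lambda(t))=\gamma(b_v+\lambda'w_v).$$
So flow is conserved at the old nodes.

It remains to check that both amounts entering $(z,t)$ are positive. Let $o_z$ be the flow leaving $z$ on old arcs or toward satellites, and put $Y=\omega\lambda+o_z+(K-1-t)\lambda$. The two amounts are
$$m_z(t)-Y\qquad\text{and}\qquad Y+\lambda-m_z(t-1).$$
For the old root we have $|o_z|\le2\gamma WR$. Also $|\lambda|\le K^2D$. Hence both $Y$ and $Y+\lambda$ differ from $L_z(t)$ by at most
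$$\omega R+(|V|+K)K^2D+2\gamma WR\le\omega D\left(\tfrac1{16}+\tfrac1{16}+\tfrac1{96}\right)<\omega D/4.$$
By (1), both amounts are positive.

The stairs $(z,t)$ attach the controllers to the new root. All other stairs and all satellites are leaves. Together with the old tree, this gives the required spanning tree, and every other arc has $\pi_v-\pi_u<c_a$.

The lag of the old root determines $t$, so the $KT$ lag vectors are distinct. The bounds on size and height follow from the formulas above. ∎

**Corollary 20** *For $k\ge2$ and $L=\lfloor k/\log_2k\rfloor$, some network with infinite capacities has $2^{kL}$ states of height $2^{O(kL)}$, while $\nu$ and the total weight are $2^{O(k)}$.*

**Proof:** Start with a lone root, which has one state, and apply Lemma 19 $L$ times. Each application multiplies $W+K^2(|V|+K)$ by $O(k^2)$. So this quantity stays at most $2^{O(k)}$, and so do $\nu$ and $\omega$. Each application therefore multiplies the height by $2^{O(k)}$. ∎

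### 7.2 The market

The thresholds and base demands are still large. We encode them as tiny differences between products of small integers.

**Lemma 21** *Let $X\ge2$ and $J\ge1$ be integers, and let $|x|\le1/(X+1)$. There is a nonempty sequence of at most $(X+2)2^{J+1}$ fractions, with numerators and denominators in $\{X,\dots,X+J+1\}$, such that*

1. *the sum of their logarithms is within $J!/X^J$ of $x$;*
2. *every partial sum of the logarithms has absolute value at most $1/X$.*

**Proof:** Consider the finite differences
$$\delta_h=\sum_{i=0}^h(-1)^i\binom hi\log\frac{X+i+1}{X+i}=\int_0^1\frac{h!\,ds}{(X+s)(X+s+1)\cdots(X+s+h)}.$$
The integral shows that $\delta_0\ge1/(X+1)$, that $0<\delta_{h-1}\le(X+2)\delta_h$, and that $\delta_J\le J!/X^J$.

By symmetry, assume $x\ge0$. For $h=1,\dots,J$, subtract $\delta_h$ as often as the remainder stays nonnegative. Each $\delta_h$ is used at most $X+2$ times, and it is a sum of $2^h$ logarithms of allowed fractions. If nothing is used, take the single fraction $X/X$.

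Each logarithm, and their total, has absolute value at most $1/X$. Order them by taking, whenever possible, a term whose sign is opposite to that of the running sum. If the running sum is nonzero and no such term remains, it moves monotonically to the total. ∎

**Theorem 22** *For infinitely many $n$, there is a market with $n$ goods, $O(n)$ buyers having one unit of money each, and integral utilities at most $n$, on which the basic algorithm executes $n^{\Omega(\log n/\log\log n)}$ phases. Each buyer values at most three goods.*

**Proof:** Take the network of Corollary 20. Let $\eta=2^{-CkL}$, where $C$ is a large integer constant and $k$ is large in terms of $C$. Here $O^*$ hides factors $2^{O(kL)}$ that do not depend on $C$.

For each arc $a$, apply Lemma 21 with $X=2^k$, $J=6CL$ and $x=-\eta^2c_a$. Since $J!/X^J\le\eta^3$, the product of the fractions is $\exp(-\eta^2\tilde c_a)$, where $|\tilde c_a-c_a|\le\eta$.

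*Goods.* Each node $u$ gets a row of goods with *nominal prices*. The row starts with a good $g_u$ of nominal price $16$. For each arc $a$ leaving $u$, append goods whose successive price ratios are the fractions for $a$. This reaches a good $g_a$ of nominal price $16\exp(-\eta^2\tilde c_a)$. Then append goods that retrace these prices back to $16$. All these prices lie in $[15,17]$.

We next adjust the total nominal price $Q_u$ of each row $u\in V$. For each of the first $2CkL$ primes $\ell$, append a good of nominal price $16+a_\ell/\ell$, with an integer $0\le a_\ell<\ell$ to be chosen. Let $N=2^{O(k)}$ be an integer at least $300$ larger than $17$ times the length of the longest row so far.

By the Chinese remainder theorem, $\sum_\ell a_\ell/\ell$ can be any multiple of $1/\prod\ell\le\eta^2$, modulo $1$. Every integer that is at least $240$ is a sum of $16$s and $17$s. So we can choose the $a_\ell$, and append goods of nominal prices $16$ and $17$, to obtain
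$$|Q_u-N(w_u+\eta b_u)|\le\eta^2.$$
Put $E_u=Nw_u$. End the row of the root with a good $g^*$ of nominal price $30$, and put $E_r=\lceil Q_r\rceil+1$.

*Buyers.* Lay out row $u$ as consecutive intervals of $[0,Q_u]$, whose lengths are the nominal prices. Choose an integer within distance $1$ of the midpoint of each interval. These integers cut $[0,E_u]$ into segments. Each segment is a buyer, and her money is its length.

A buyer overlaps one or two goods, each in length at least $6$. Her utilities for them are integers proportional to their nominal prices, and these integers can be taken at most $2^{k+1}$. For each arc $a=(u,v)$, the buyer covering the left end of $g_a$ also values $g_v$, with the same utility as $g_a$. Call her the *buyer of $a$*.

*Ceiling equilibria.* Fix a state, take $\tilde\pi$ from Lemma 12, and put $\theta_u=\exp(-\eta^2\tilde\pi_u)$. For $|\mu-1-\eta\lambda|<\eta^2$, price the goods of row $u$ at $\mu\theta_u$ times their nominal prices.

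For every arc $a=(u,v)$ we have $\tilde\pi_v-\tilde\pi_u\le\tilde c_a$. Hence $g_v$ costs at least as much as $g_a$, with equality on tree arcs. So every buyer has equality edges to the goods she overlaps, and the buyer of a tree arc also has one to $g_v$.

Apply Lemma 12 to the demands
$$\tilde d_u=\frac{\mu\theta_uQ_u-E_u}{\eta N}=b_u+\lambda w_u+O^*(\eta).$$
Let the buyer of $a=(u,v)$ spend $\eta N\tilde\varphi_a$ on $g_v$. By flow conservation, the remaining money in each row $u\in V$ equals the remaining cost of its goods.

Lay out the remaining money and costs as before. All endpoints have moved by $O^*(\eta)$, so the same buyers overlap the same goods. Let each buyer spend the lengths of her overlaps. In the row of the root, the last buyer has money left, which she spends on $g^*$.

Take $\tau=30\mu n$. Since $p^0(g^*)=1/n$, the good $g^*$ is at its ceiling. For every other good, the buyer covering its left end has positive utilities within a ratio $17/15$ of one another. The ceiling of that good is therefore at least $30\mu\cdot15/17$, which exceeds its price. Thus Lemma 13 gives at least $2^{kL}$ phases.

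Finally, split every buyer into buyers with one unit each. The total money is $O(n)$. We have $2^{k+1}\le|V|\le n\le2^{O(k)}$, so $U\le n$ and $2^{kL}=n^{\Omega(\log n/\log\log n)}$. ∎

## 8 Perturbing the money

The equal budgets in Theorem 17(b) have to be very nearly exact. To show this, fix arbitrary nonnegative real utilities, numbers $\bar e_i\ge1$, and $\sigma>0$. Choose the $e_i$ independently and uniformly from $[\bar e_i,\bar e_i+\sigma]$. Put $\bar M=\sum_i(\bar e_i+\sigma)$.

The total price increases continuously and strictly from $p^0(A)$ to $M$. Let $p(e,P)$ be the prices when their total is $P$.

**Lemma 23** *Suppose $e$ and $e'$ have the same sum $M>P$ and differ only for buyers $i$ and $i'$. If $(i,j)$ and $(i',j)$ are equality edges at both $p(e,P)$ and $p(e',P)$, then these price vectors are equal.*

**Proof:** The excesses at $p(e,P)$ sum to $M-P$, and they are carried by goods maximizing $p_l/p^0_l$. So Definition 2 says that $0$ is a subgradient, at $y=\log p(e,P)$, of
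$$\Phi_e(y)=\Psi_e(y)+(M-P)\max_l(y_l-\log p^0_l).$$
This function is strictly convex, so $y$ is its unique minimizer. Likewise $y'=\log p(e',P)$ minimizes $\Phi_{e'}$.

At both $y$ and $y'$, the difference $\Phi_e-\Phi_{e'}$ equals $(e_i-e'_i)\log(u_{ij}/u_{i'j})$. Therefore
$$\Phi_e(y')-\Phi_e(y)=\Phi_{e'}(y')-\Phi_{e'}(y)\le0,$$
and $y'=y$. ∎

Call $P\in[p^0(A),M)$ *$\varepsilon$-critical* for $e$ if, at prices $p=p(e,P)$, there are equality edges $(i,j)$, $(i',j)$ and a set $S$ with
$$i\in\Gamma(S),\qquad i'\notin\Gamma(S),\qquad e(\Gamma(S))-p(S)\le\varepsilon.$$

**Lemma 24** *A fixed $P$ is $\varepsilon$-critical with probability at most $2nn'^2\varepsilon/\sigma$.*

**Proof:** Fix $i,i',j$, the money of all other buyers, and the sum $e_i+e_{i'}$. Suppose $P$ is critical, with this triple, for two such vectors $e,e'$ with $e'_i<e_i-\varepsilon$. By Lemma 23 they have the same prices. The set $S$ for $e$ then satisfies $e'(\Gamma(S))<p(S)$, contradicting the Invariant.

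So the critical values of $e_i$ lie in an interval of length $\varepsilon$. The sum $e_i+e_{i'}$ ranges over an interval of length $2\sigma$. Hence the critical pairs occupy area at most $2\sigma\varepsilon$ in a square of area $\sigma^2$. Now sum over the triples. ∎

**Lemma 25** *Suppose a nonempty set $S$ of goods starts to rest at a bend $\tau>1$ with total price $P^*$, no other good does so, and no good of $S$ is at its ceiling. Then every $P<P^*$ sufficiently close to $P^*$ is $(P^*-P)$-critical.*

**Proof:** Let $\Gamma$, $H$ and $H'$ refer to the time just before $\tau$. Let $F^+$ be the frozen set after all events at $\tau$. Then $F^+$ is tight at $\tau$, and $S=F^+\cap H$.

Consider a sale at $\tau$ that respects the old sides. The buyers of $\Gamma(S)\subseteq H'$ spend all their money on $F^+$, and hence on $S$. Nobody else pays for $S$. So $e(\Gamma(S))$ equals the price of $S$ at $\tau$. At total price $P$, the slack of $S$ is therefore at most $P^*-P$.

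By Lemma 6(c), some $i\in\Gamma(S)$ has an equality edge to a good $j\notin S$. If all neighbors of $j$ lay in $\Gamma(S)$, the set $S\cup\{j\}$ would violate the Invariant shortly before $\tau$. So $j$ has a neighbor $i'\notin\Gamma(S)$. ∎

**Theorem 26** *With the budgets distributed as above, the expected number of phases is $O(n^3n'^2\bar M/\sigma)$, for all utilities.*

**Proof:** Let $Z$ be the number of bends covered by Lemma 25. It is finite by Section 4. For every sufficiently small $\varepsilon$, each of these bends contributes a different positive multiple of $\varepsilon$ that is $\varepsilon$-critical. Fatou's lemma and Lemma 24 give
$$\mathbb E[Z]\le\liminf_{\varepsilon\to0}\frac{\bar M}{\varepsilon}\cdot\frac{2nn'^2\varepsilon}{\sigma}=\frac{2nn'^2\bar M}{\sigma}.$$
A good that has rested never returns to its ceiling. So rests start at no more than $n+1$ other bends, including $\tau=1$. There are thus at most $n(Z+n+1)$ rests. The theorem follows from Lemma 6. ∎

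## 9 Discussion

The basic algorithm of [6] does need modification to be polynomial in the worst case, even for unit budgets and small integral utilities. The obstruction lies in its price path. No faster way of finding tight sets can remove it, as long as the algorithm stops at every bend. These results do not give a faster worst-case algorithm for computing equilibria.

Our bounds for small numbers are not tight: their exponents differ by a factor of $\log\log n$. The loss occurs in Lemma 19, where replaying a network $K$ times costs $\Theta(\log K)$ satellites per node. Can satellites be shared between nodes, or can Theorem 10 be improved?

Two further questions remain. With unit budgets, Theorem 17(b) uses quadratically many goods, and we do not know whether linearly many suffice for $2^{\Omega(n')}$ phases. We also do not know whether the factor $\bar M/\sigma$ in Theorem 26 can be replaced by a polynomial in $n$, $n'$ and $\log\bar M$ when each budget is instead perturbed by a fixed fraction of itself.
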